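# How Often Does a Linear SVM Select the Markov Blanket? Exact Limits for Random Distributions of Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardin, Tsamardinos and Aliferis proved that a linear SVM gives irrelevant variables zero weight in the sample limit. Their counterexample to the converse, parity, lies in a null set of distributions. We determine on what share of all distributions the converse holds.

We draw the joint distribution of $N$ binary features and a binary label uniformly from the probability simplex, so that every feature is strongly relevant, and let $N\to\infty$. For the hinge loss, the probability that all sample limit weights are non-zero tends to an explicit constant $u_*\approx0.661$. The limit is the same whether the cost parameter $C$ is fixed or chosen with knowledge of the distribution. On all but $o(1)$ of the remaining volume, the SVM equals a univariate soft-thresholding filter for every $C$, and discards more than a fraction $u_*$ of the features. For $C\ge N2^{N/2}$ it keeps exactly one feature, with probability tending to one. Under symmetric Dirichlet priors of superpolynomial total mass $M$, this collapse to one feature at large $C$ has a sharp threshold at $\log M\sim N/(2\log N)$.

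## 1. Introduction

Weight-based feature selection trains a linear Support Vector Machine (SVM) and drops the variables whose weights are zero or small (Guyon et al., 2002). Such methods have also been used in causal discovery (Chang & Lin, 2008; Pellet & Elisseeff, 2008). A basic goal there is the Markov Blanket of the target $Y$: the smallest set of variables given which $Y$ is independent of the rest.

Hardin et al. (2004) justified one half of this practice. If a set of variables is independent of the target and the other variables jointly, its weights vanish in the sample limit. They also showed that the converse can fail, since both inputs of an exclusive OR get weight zero.

That example leaves room for a much stronger positive result. Parity is not faithful to any Bayesian network, so the Markov Blanket algorithms with which they compare the SVM carry no guarantee on it either. The usual defence of those algorithms is that unfaithful parameters have Lebesgue measure zero (Meek, 1995). Judging the SVM by the same measure raises two questions: *(a) on what fraction of all distributions does it keep every strongly relevant variable, and (b) what does it select on the others?*

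We answer both for binary features, as their number grows. The answer to (a) is about 66.1%, even with the best choice of the cost parameter. The answer to (b) is that, on nearly all the others, the SVM becomes exactly a univariate filter. For the hinge loss, the theorem of Hardin et al. therefore has no converse on almost all distributions, or even on a fraction tending to one. For the losses of exponent $p>1$ that they also treat, the converse holds almost everywhere on the simplex.

## 2. Preliminaries: SVMs and Random Distributions

Let $X\in\{-1,1\}^N$ and $Y\in\{-1,1\}$. Coding the features by $0$ and $1$ instead only rescales $C$ and the weights. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Logarithms are natural.

The sample limit soft-margin SVM minimizes
$$|w|^2+C\,E[1-Y(w\cdot X+b)]_+^p. \tag{1}$$
If both classes have positive probability, a minimizer exists and its weight vector $\omega(C)$ is unique. For $p>1$ the offset is unique too (Hardin et al., 2004, Lemma 1). We take $p=1$ except in Proposition 1.

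Put $n=N+1$ and define the following vectors, with coordinates $0,\dots,N$:
$$Z=(Y,YX_1,\dots,YX_N),\qquad v=(b,w),\qquad g=EZ.$$
Let $P$ be the law of $Z$ on $\mathcal Z=\{-1,1\}^n$, and let $U$ be the uniform law on $\mathcal Z$. The objective becomes
$$F(v)=|w|^2+C(1-v\cdot g)+C\,E[v\cdot Z-1]_+. \tag{2}$$
By the subgradient condition, $v$ is a minimizer if and only if some $\beta:\mathcal Z\to[0,1]$ satisfies
$$E[\beta Z]=g-(0,2w/C),\qquad \beta=1\text{ on }\{v\cdot z>1\},\qquad \beta=0\text{ on }\{v\cdot z<1\}. \tag{3}$$

### 2.1. Random distributions

We draw $P$ in one of two ways.

**D. Dirichlet model.** $P$ is Dirichlet with all $2^n$ parameters equal to $M/2^n$, where $\log M/\log N\to\infty$. In Bayesian network learning, $M$ is called the equivalent sample size (Heckerman et al., 1995). The choice $M=2^n$ gives the *uniform measure* on the simplex.

**B. Boolean function model.** $X$ is uniform and $Y$ is a uniformly random Boolean function of $X$. Here we set $M=2^N$.

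The symbol $\Pr$ refers to the draw of $P$, and "w.h.p." means with probability tending to one as $N\to\infty$.

A feature is *strongly relevant* if it is dependent on $Y$ given all other features (Kohavi & John, 1997). Every feature is strongly relevant, almost surely in model D and w.h.p. in model B. The SVM then selects the Markov Blanket exactly when none of its weights is zero.

## 3. Treatment of Binary Variables by Linear SVMs

In this section we describe a univariate filter and give conditions under which the SVM equals it.

Let $\tau=\tau(C)$ be the smallest $t\ge|g_0|$ such that $\frac C2\sum_{j\ge1}[\,|g_j|-t\,]_+\le1$. We assume $\tau>0$, which is automatic if $g_0\ne0$. The *filter* is $\hat v=(\hat b,\hat w)$, where
$$\hat w_j=\frac C2\operatorname{sgn}(g_j)\,[\,|g_j|-\tau\,]_+,\qquad \hat b=\operatorname{sgn}(g_0)(1-|\hat w|_1). \tag{4}$$
The better of the predictors $\pm X_j$ has accuracy $(1+|g_j|)/2$, and guessing the majority class has accuracy $(1+|g_0|)/2$. The filter thus discards every feature that fails, on its own, to beat the majority guess. Raising $C$ can only make it discard more.

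Define $m=m(C)\in[-1,1]^n$ by $m_j=g_j/\max(|g_j|,\tau)$.

**Lemma 1.**

*(a) The filter minimizes $F$ if and only if some $\beta:\mathcal Z\to[0,1]$ has $E\beta=\tau$ and $E[\beta Z]=\tau m$.*

*(b) It minimizes $F$ if every closed half-space containing $m$ has $P$-probability at least $\tau$.*

*(c) It minimizes $F$ if some minimizer has $|v|_1\le1$.*

For example, let $Y$ be uniform, and let $X_1$ and $X_2$ agree with $Y$ independently, with probabilities $0.8$ and $0.6$. For $C>5$ we have $\tau=0.6-2/C$ and $\hat w=(1,0)$. Set $\beta(z)P(z)=(\tau+g_0z_0+g_2z_2)/4$ on the four points with $z_1=1$, and $\beta=0$ elsewhere. Part (a) shows that the strongly relevant variable $X_2$ has weight zero. The four values of $\beta$ lie strictly between $0$ and $1$, so the weight stays exactly zero under all small perturbations of $P$.

## 4. Treatment of Relevant Variables in Random Distributions

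In this section we show that the SVM either equals the filter or keeps nearly every variable, and that an entropy decides between the two. Let
$$h(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad \Lambda(m)=\sum_{j=0}^Nh(m_j).$$

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. In model D or B, the following hold w.h.p. for all $C>0$ simultaneously.*

*(a) Either $\omega(C)=\hat w(C)$, or at most $\epsilon N$ components of $\omega(C)$ are zero.*

*(b) If $\Lambda(m(C))\le(\frac12-\epsilon)\log M$, the first alternative holds.*

*(c) If $\Lambda(m(C))\ge(\frac12+\epsilon)\log M$, every minimizer has $|v|_1>1$ and the second alternative holds.*

For large $C$ the filter keeps one variable, which gives an abrupt transition.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$ and consider model D or B.*

*(a) Suppose $\log M\ge(\frac12+\epsilon)N/\log N$. Then w.h.p., for all $C\ge\sqrt M\log N$, exactly one weight is non-zero. It belongs to the feature with the largest $|g_j|$, and it equals $\pm1$.*

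*(b) Suppose $\log M\le(\frac12-\epsilon)N/\log N$. Then w.h.p., for all $C>0$, at most $\epsilon N$ weights are zero.*

Part (a) covers the uniform measure and model B. In particular, for all but a vanishing fraction of Boolean functions on uniform inputs, the SVM with large enough $C$ ignores every input but one.

## 5. Markov Blankets and the Volume of Correct Selection

Theorem 1 allows a few zero weights in its second alternative. Under the uniform measure we can exclude them for a wide range of $C$, which gives the exact limiting volume.

Let $\xi$ be standard normal and put
$$\Psi(\theta)=E\,h\big(\min(|\xi|/\theta,1)\big).$$
This function decreases continuously and strictly from $\log2$ to $0$ on $(0,\infty)$. Define $\theta_*$ by $\Psi(\theta_*)=\frac12\log2$, and let $u_*$ be the probability that $|\xi|\le\theta_*$. Numerically, $\theta_*\approx0.957$ and $u_*\approx0.661$.

Let $V$ be the fraction of features that fail to beat the majority guess:
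$$V=\frac1N\,\#\{j\ge1:|g_j|\le|g_0|\}.$$
Under the uniform measure, $|g_0|,\dots,|g_N|$ are exchangeable and almost surely distinct. Hence $V$ is uniform on $\{0,1/N,\dots,1\}$.

**Theorem 2.** *Under the uniform measure, the following hold w.h.p.*

*(a) If $V>u_*$, then for every $C>0$ we have $\omega(C)=\hat w(C)$, and at least $VN$ weights are zero.*

*(b) If $V\le u_*$, then for every $C\le2^{N/2}/N^2$ no weight is zero.*

*(c) For every $C\ge N2^{N/2}$, exactly one weight is non-zero.*

*Consequently, for each fixed $C$, the probability that the SVM selects the Markov Blanket tends to $u_*$. The probability that it does so for some $C>0$ also tends to $u_*$.*

The failure comes from the corner of the hinge loss.

**Proposition 1.** *Fix $N$, $C$ and $p>1$. For Lebesgue-almost every $P$, the minimizer of (1) has no zero weight.*

## 6. Conclusions and Open Problems

For many binary features, the converse to the theorem of Hardin et al. (2004) fails on about a third of the simplex under the hinge loss, however $C$ is chosen. As with parity, the distributions concerned are hard for all linear classifiers, whose accuracy is $1/2+o(1)$ by Lemma 2 below. Our results concern which variables are selected. Corollary 1(b) shows that, within model D, discarding a constant fraction of them requires a very weak linear signal.

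The closest earlier result is the characterization of the degenerate solution $\omega=0$ by Rifkin et al. (1999). It corresponds to the case $\hat w=0$ of Lemma 1(a), and it already gives failure on a set of positive measure. That case requires $V=1$, so it accounts for volume at most $1/(N+1)$. Statnikov et al. (2006) gave further examples in which SVM weights misrepresent causal relevance. Hastie et al. (2004) and Carmichael and Marron (2017) described the SVM at small $C$, including the effect of class imbalance. Uhler et al. (2013) used volume to assess the strong faithfulness assumption in Gaussian models. We know of no earlier computation of the volume on which SVM selection is correct.

Several questions remain. Our proofs give no useful error bounds for moderate $N$. Theorem 2(b) is proved only for the uniform measure. Finally, the simplex corresponds to a complete Bayesian network, and the corresponding volumes for sparse networks are open.

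## A. Proofs

We write $\sigma=M^{-1/2}$ and $E[f;A]=E[f\mathbf 1_A]$. In asymptotic statements $N$ is large. Every fixed power of $N$ is $M^{o(1)}$.

**Proof of Lemma 1.** The definitions give
$$g-\tau m=(0,2\hat w/C),\qquad \hat v\cdot m=|\hat v|_1=1.$$
For the second identity, note that $\hat w_j\ne0$ implies $m_j=\operatorname{sgn}\hat w_j$, and that $|\hat w|_1<1$ implies $\tau=|g_0|$.

Suppose $v$ satisfies
$$E[v\cdot Z-1]_+\ge\tau(v\cdot m-1). \tag{5}$$
Both sides vanish at $\hat v$, so (2) gives
$$F(v)\ge|w|^2-2w\cdot\hat w+C(1-\tau)=|w-\hat w|^2+F(\hat v).$$

If $\beta$ is as in (a), then (5) holds for every $v$, because $[t]_+\ge\beta t$. Also, (5) is trivial when $v\cdot m\le1$, and this proves (c). When $v\cdot m>1$, the hypothesis of (b) applied to $\{v\cdot z\ge v\cdot m\}$ gives (5), which proves (b).

Finally, if $\hat v$ is a minimizer, (3) provides $\beta$ with $E[\beta Z]=\tau m$. It is supported on $\{\hat v\cdot z=1\}$, so $E\beta=\tau\,\hat v\cdot m=\tau$. □

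We need three lemmas for Theorem 1.

**Lemma 2.** *In model D or B, there is a coupling with a standard normal vector $G\in\mathbf R^n$ under which, with probability $1-O(N^{-2})$:*

*(a) every intersection $A$ of at most three half-spaces satisfies*
$$|P(A)-U(A)|\le N^2\sqrt{U(A)/M}+N^3/M;$$

*(b) $|g/\sigma-G|\le N^{-2}$.*

*Proof.* In model D write $P(A)=\Gamma(A)/\Gamma(\mathcal Z)$, where $\Gamma(A)=\sum_{z\in A}\Gamma_z$ and the $\Gamma_z$ are independent gamma variables of shape $M/2^n$. In model B put $\Gamma(A)=MP(A)$, which is a sum of independent indicators.

In both cases $\Gamma(A)$ has mean $\mu=MU(A)$. It deviates from $\mu$ by more than $\sqrt{2\mu x}+x$ with probability at most $2e^{-x}$ (Boucheron et al., 2013, Chapter 2). Half-spaces cut out only $2^{O(n^2)}$ subsets of $\mathcal Z$. A union bound with $x=N^{5/2}$, followed by division by $\Gamma(\mathcal Z)$, gives (a).

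For (b) we use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered vectors $\zeta_i\in\mathbf R^n$ can be coupled with a normal vector of the same covariance so that their distance exceeds $3\delta$ with probability $O(B(1+|\log B|/n))$, where $B=n\delta^{-3}\sum_iE|\zeta_i|^3$.

The vector $\sigma\sum_z\Gamma(\{z\})z$ is centered and has identity covariance. In model B it is a sum of $M$ independent centered vectors of length $\sigma\sqrt n$. In model D, split each $\Gamma_z$ into $\lceil M\rceil$ independent gamma variables of equal shape. Each resulting vector has length at most $\sigma\sqrt n$ times a gamma variable of shape at most one. In both cases $\sum_iE|\zeta_i|^3=O(n^{3/2}\sigma)$. Take $\delta=N^{-3}$ and divide by $\Gamma(\mathcal Z)/M=1+O(N^2\sigma)$. □

Part (a) implies, for the same sets $A$,
$$\tfrac12U(A)-2N^4/M\le P(A)\le2U(A)+2N^4/M. \tag{6}$$
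Part (b) and standard facts about normal samples show that w.h.p. the numbers $|g_j|/\sigma$, $0\le j\le N$, have these properties:

- The largest is $(1+o(1))\sqrt{2\log N}$. It has index $j\ne0$ and exceeds all others by more than $2/\log N$.
- The smallest is at least $N^{-1.05}$.
- Their squares sum to $(1+o(1))N$, and their fourth powers to $O(N)$.
- Their empirical distribution function is uniformly within $o(1)$ of that of $|\xi|$.

Call $P$ *regular* if it has these properties and satisfies Lemma 2(a).

The next lemma is a version of the half-space estimates of Dyer et al. (1992). We prove it because we need it uniformly up to the boundary of the cube.

**Lemma 3.** *Let $m\in[-1,1]^n$ be arbitrary, let $\Lambda=\Lambda(m)$, and let $n$ be large.*

*(a) Every closed half-space $H$ containing $m$ has $U(H)\ge\exp\big(-\Lambda-O(\sqrt{\Lambda\log n}+\log n)\big)$.*

*(b) There is a half-space $H$ with $U(H)\le e^{2-\Lambda}$ that has probability at least $n^{-2}$ under every law on $\mathcal Z$ with mean $m$.*

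*Proof.* By convexity of $h$, changing each $|m_j|$ by at most $n^{-2}$ changes $\Lambda$ by at most $n(h(1)-h(1-n^{-2}))\le1$.

(a) We may take $H=\{a\cdot z\ge a\cdot m\}$ and, after reflecting coordinates, $a\ge0$. Put $m'_j=|m_j|$ if $|m_j|\le1-n^{-2}$, and $m'_j=1$ otherwise. Then $H$ contains $\{D\ge0\}$, where $D=a\cdot(z-m')$.

Let $Q$ be the product law with mean $m'$. Each non-constant $z_j-m_j'$ is bounded by $2$ and has variance at least $n^{-2}$, so $E_QD^4\le4n^2(E_QD^2)^2$. Since $D$ is centered, the Cauchy–Schwarz and Hölder inequalities give
$$Q(D\ge0)\ge\frac{(E_Q|D|)^2}{4E_QD^2}\ge\frac{(E_QD^2)^2}{4E_QD^4}\ge\frac1{16n^2}.$$
The final bound is trivial if $D=0$ almost surely.

On the support of $Q$,
$$\log\frac{Q(z)}{U(z)}=\Lambda(m')+\sum_{j:\,m'_j<1}(z_j-m'_j)\operatorname{artanh}m'_j.$$
The summands are independent, centered and at most $1$. Their variances are $(1-m_j'^2)\operatorname{artanh}^2m'_j\le m_j'^2\le2h(m'_j)$. By Bernstein's inequality, their sum is at most $O(\sqrt{\Lambda\log n}+\log n)$ outside a set of $Q$-probability $n^{-3}$. Summing $U$ over the rest of $\{D\ge0\}$ proves (a).

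(b) Put $m'=(1-n^{-2})m$, $t_j=\operatorname{artanh}m'_j$ and $H=\{t\cdot(z-m)\ge-1\}$. Since $t\cdot m\ge t\cdot m'$, Chernoff's bound gives
$$U(H)\le\exp\Big(1-t\cdot m'+\sum_j\log\cosh t_j\Big)=e^{1-\Lambda(m')}\le e^{2-\Lambda}.$$
Under a law with mean $m$, the variable $t\cdot(z-m)$ is centered and at most $2|t|_1=O(n\log n)$. So $H$ has probability at least $1/(1+2|t|_1)\ge n^{-2}$. □

For a minimizer $v$, with $\beta$ as in (3), write
$$S=\{z:v\cdot z>1\},\qquad T=\{z:v\cdot z=1\},\qquad J=\{j\ge1:w_j=0\},\qquad\lambda=E\beta.$$

**Lemma 4.** *Let $P$ be regular and let $v$ be a minimizer with $|v|_1>1$. Then, uniformly in $C$:*

*(a) $\lambda=O\big(\sigma\sqrt{N/\log M+\log N}\big)$ and $U(S)\le2\lambda+4N^4/M$;*

*(b) $U(T)\le nU(S)$;*

*(c) $|E[Z_j;S]|\le M^{-3/4+o(1)}$ for every $j\in J$;*

*(d) $\#J=o(N)$.*

*Proof.* (a) Taking the inner product of (3) with $v$ gives
$$\lambda+E[v\cdot Z-1]_+\le v\cdot g. \tag{7}$$
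We use the blocking device of Montgomery-Smith (1990). Let $k=\lfloor(\log M)/10\rfloor$. Distribute the coordinates among $k$ blocks, possibly empty, always adding to a block $B$ with the smallest current $|g_B|$. Every block then has
$$|g_B|\le L:=\big(|g|^2/k+|g|_\infty^2\big)^{1/2}=O\big(\sigma\sqrt{N/\log M+\log N}\big).$$
With $R=\sum_B|v_B|$, we have $v\cdot g\le RL$.

By symmetry and the Paley–Zygmund inequality, $U(v_B\cdot z_B\ge|v_B|/2)\ge3/32$ for each block. Hence $U(v\cdot z\ge R/2)\ge(3/32)^k\ge M^{-0.24}$, and (6) gives $P(v\cdot z\ge R/2)\ge M^{-1/4}$.

If $R>4$, then (7) would give $RM^{-1/4}/4\le RL$, which is false. So $R\le4$ and $\lambda\le4L$. The bound on $U(S)$ follows from $P(S)\le\lambda$ and (6).

(b) No point of $T$ maximizes $v\cdot z$, because the maximum is $|v|_1>1$. Flipping a suitable coordinate therefore moves it into $S$. Each point of $S$ has only $n$ neighbours.

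(c) For $j\in J$, the sets $S\cap\{z_j=1\}$ and $S\cap\{z_j=-1\}$ have the same $U$-measure. By (a), this measure is at most $M^{-1/2+o(1)}$. Apply Lemma 2(a) to both sets.

(d) Let $a$ be a unit vector supported on $J$, and let $x=\sqrt{3\log n}$. Membership in $T$ does not depend on the coordinates in $J$. Hoeffding's inequality and (b) give
$$U(T\cap\{a\cdot z>x\})\le n^{-3/2}U(T)\le n^{-1/2}U(S).$$
By (3), (6), (a) and (c),
$$\begin{aligned}
a\cdot g&=E[a\cdot Z;S]+E[\beta\,a\cdot Z;T]\\
&\le M^{-3/4+o(1)}+x\lambda+\sqrt n\,P(T\cap\{a\cdot z>x\})\\
&\le(x+4)\lambda+M^{-3/4+o(1)}.
\end{aligned}$$
Maximizing over $a$ gives
$$\sum_{j\in J}(g_j/\sigma)^2=O\Big(\frac{N\log N}{\log M}+\log^2N\Big)=o(N).$$
For each fixed $\epsilon>0$, regularity implies that any $\epsilon N$ of the numbers $(g_j/\sigma)^2$ sum to at least a positive constant times $N$. This proves (d). □

**Proof of Theorem 1.** Let $P$ be regular. Then $|g_0|\le\tau\le|g|_\infty$, so $\tau=M^{-1/2+o(1)}$ uniformly in $C$.

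Part (a) follows from Lemma 1(c) and Lemma 4(d).

Under the hypothesis of (b), Lemma 3(a) and (6) show that every closed half-space containing $m$ has $P$-probability at least $M^{-1/2+\epsilon-o(1)}\ge\tau$. Lemma 1(b) applies.

For (c), suppose some minimizer has $|v|_1\le1$. By Lemma 1(c) and (a), there is a probability law $\beta P/\tau$ with mean $m$, where $\beta\le1$. The half-space of Lemma 3(b) then satisfies
$$\tau n^{-2}\le P(H)\le2e^{2-\Lambda(m)}+2N^4/M.$$
This forces $\Lambda(m)\le(\frac12+o(1))\log M$, contrary to the hypothesis. So every minimizer has $|v|_1>1$, and Lemma 4(d) applies. □

**Proof of Corollary 1.** Let $P$ be regular. If $C\ge\sqrt M\log N$, then $2/C$ is smaller than the gap between the two largest $|g_j|$. Hence $\tau=|g|_\infty-2/C$, and $\hat w$ has a single non-zero entry, equal to $\pm1$. Since $h(\min(x,1))=x^2/2+O(x^4)$ for $x\ge0$,
$$\Lambda(m(C))=(1+o(1))\frac N{4\log N}.$$
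Theorem 1(b), with a smaller $\epsilon$, gives part (a).

For every $C$, the inequality $h(x)\ge x^2/2$ gives
$$\Lambda(m(C))\ge\frac{|g|^2}{2|g|_\infty^2}=(1+o(1))\frac N{4\log N}.$$
Theorem 1(c) gives part (b). □

Theorem 2 needs two more lemmas. For a polytope $K\subset\mathbf R^N$, let $\Pi$ be the Euclidean projection onto $K$, and put $W(\gamma)=\gamma-\Pi\gamma$. Let $K(w)$ be the face of $K$ on which the inner product with $w$ is maximal. Then $\Pi\gamma\in K(W(\gamma))$.

**Lemma 5.** *Let $\gamma$ be normal with any mean and covariance $s^2I$, and let $A$ be a linear subspace of dimension $d\ge1$. The probability that $W(\gamma)\perp A$ and $\operatorname{diam}K(W(\gamma))\le r$ is at most $\big(\sqrt e\,r/(s\sqrt d)\big)^d$.*

*Proof.* Suppose $\gamma$ and $\gamma'$ both have these two properties, and $\gamma-\gamma'\in A$. Projection onto a convex set satisfies
$$|W(\gamma)-W(\gamma')|^2\le(W(\gamma)-W(\gamma'))\cdot(\gamma-\gamma'),$$
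and the right side is zero. So $W(\gamma)=W(\gamma')$, and $\gamma-\gamma'=\Pi\gamma-\Pi\gamma'$ is a difference of two points of one face. Its length is at most $r$.

Each section of the event parallel to $A$ thus lies in a $d$-dimensional ball of radius $r$. That ball has volume at most $(2\pi e/d)^{d/2}r^d$, and the conditional density is at most $(2\pi s^2)^{-d/2}$. □

**Lemma 6.** *Under the uniform measure, w.h.p. the following holds for all $C\le2^{N/2}/N^2$: no minimizer with $|v|_1>1$ has a zero weight.*

*Proof.* A zero weight forces many points onto the margin. As in Littlewood–Offord theory (Erdős, 1945), this forces many additive relations among the weights. Lemma 5 will show that such relations are unlikely.

By the symmetry $Y\mapsto-Y$, it suffices to treat $g_0>0$. In Steps 1–4, let $P$ be regular, let $C$ be in the stated range, and let $v$ be a minimizer with $|v|_1>1$ and $J\ne\emptyset$. Lemma 4(a) gives $\lambda=O(\sigma\sqrt{\log N})$ and $U(S)\le\sigma\log N$.

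*Step 1: the weights come from a projection.* By (3), $|w|_1\le\frac C2N(|g|_\infty+\lambda)=o(1)$. Hence $|b|\ge1-o(1)$, and $S\cup T\subseteq\{z_0=\operatorname{sgn}b\}$. Coordinate $0$ of (3) now gives $b>0$ and $\lambda=g_0$.

Put $\gamma=(g_1,\dots,g_N)$ and
$$K=\big\{E[\beta'X;Y=1]\ :\ 0\le\beta'\le1,\ E[\beta';Y=1]=g_0\big\}.$$
This is a scaled reduced convex hull of the positive class (Bennett & Bredensteiner, 2000). By (3), $\gamma-2w/C=E[\beta X;Y=1]\in K$. For every admissible $\beta'$,
$$E[(\beta-\beta')\,w\cdot X;Y=1]=E[(\beta-\beta')(v\cdot Z-1);Y=1]\ge0.$$
Equality holds only if $\beta'=\beta$ on $\{z_0=1\}\setminus T$. Thus $\gamma-2w/C\in K(w)$, which means that $w=\frac C2W(\gamma)$.

*Step 2: the margin holds many points.* Put $\rho=U(T)/\sigma$. For $j\in J$, (3) and Lemma 4(c) give
$$\sigma N^{-1.05}\le|g_j|\le P(T)+M^{-3/4+o(1)}.$$
With (6) and Lemma 4(b), this gives $N^{-1.1}\le\rho\le n\log N$.

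*Step 3: the face is small.* Since $|v|_1>1$, there is $t>0$ such that the vector $\bar m$ with $\bar m_j=\tanh(tv_j)$ has $v\cdot\bar m=1$. Let $Q$ be the product law with mean $\bar m$. On $T$, the ratio $Q(z)/U(z)$ is the constant $e^{\Lambda(\bar m)}$. Lemma 3(a), applied to $S\cup T$, gives
$$Q(T)\ge\frac{U(T)}{U(S\cup T)}\,e^{-O(\sqrt{N\log N})}\ge e^{-O(\sqrt{N\log N})}.$$

Let $a$ be a unit vector and let $x=N^{0.255}$. Hoeffding's inequality gives $Q(|a\cdot(z-\bar m)|>x)\le2e^{-x^2/2}$. So at most a fraction $1/N$ of the points of $T$ have $|a\cdot(z-\bar m)|>x$. Using (6) and $|a\cdot(z-\bar m)|\le2\sqrt n$, we obtain
$$E[\,|a\cdot(Z-\bar m)|;T]\le4x\,U(T).$$

By Step 1, any two points of $K(w)$ differ by $E[\delta X;T]$ for a function $\delta$ with $|\delta|\le1$ and $E[\delta;T]=0$. The last condition allows us to center at $\bar m$. Therefore
$$\operatorname{diam}K(w)\le\sigma\rho N^{0.26}. \tag{8}$$

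*Step 4: many signed triples have the same sum.* Let $\mathcal A$ be the set of vectors in $\{-1,0,1\}^N$ with exactly three non-zero entries. For a point $z=(1,x)$, let $D(x)=\{j:w_jx_j<0\}$.

The vector $x$ is determined by $D(x)$ and its coordinates in $J$. By Lemma 4(d), the number of $x$ with $\#D(x)\le N/100$ is at most
$$2^{\#J}\sum_{i\le N/100}\binom Ni\le2^{N/10}.$$
Step 2 gives $\#T\ge2^{N/2}N^{-1.1}$, so at least half the points of $T$ have $\#D(x)>N/100$.

Flipping any three coordinates in $D(x)$ sends such a point to a point $(1,x+2a)\in S$, with $a\in\mathcal A$. There are at least $cN^3\,\#T$ such moves, for an absolute constant $c>0$. Some $(1,y)\in S$ is thus reached by at least $cN^3\,\#T/\#S\ge\rho N^{2.99}$ moves. These use distinct vectors $a$, and all satisfy $2a\cdot w=b+w\cdot y-1$.

*Step 5: this is unlikely.* For $\rho_0>0$, let $\mathcal E(\rho_0)$ be the event that both of the following hold:

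- $\operatorname{diam}K(W(\gamma))\le2\sigma\rho_0N^{0.26}$;
- at least $\rho_0N^{2.99}$ vectors $a\in\mathcal A$ share one value of $a\cdot W(\gamma)$.

Steps 1–4 show that $\mathcal E(\rho_0)$ occurs for one of the $O(\log N)$ values $\rho_0=2^iN^{-1.1}\le n\log N$, $i\ge0$. These events depend only on $K$ and $\gamma$, and not on $C$. We now bound their probabilities without assuming regularity.

Let $\pi_\pm$ be the class probabilities and $\mu_\pm$ the class means. Under the uniform measure, the two class-conditional laws are uniform on their simplices, and are independent of each other and of $\pi_+$. Condition on the law of the positive class and on $\pi_+$, where we may assume $1/2<\pi_+\le2/3$. This fixes $K$, and $\gamma=\pi_+\mu_+-\pi_-\mu_-$ is random only through $\mu_-$.

The vector $\sqrt{2^N+1}\,\mu_-$ is centered and has identity covariance. It is log-concave, being a linear image of the uniform law on a simplex. Lemma 2(b), applied to the cube of dimension $N$, shows that its bounded-Lipschitz distance $d_{BL}$ from the standard normal law is $O(N^{-2})$. Two centered log-concave laws on $\mathbf R^N$ with identity covariance have total variation distance $O(\sqrt{Nd_{BL}})$ (Meckes & Meckes, 2014). At a total cost of $o(1)$ in probability, we may therefore take $\gamma$ to be normal with covariance $s^2I$, where $s\ge\sigma/3$.

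Let $d=\lceil N^{0.6}\rceil$. An affine subspace of dimension at most $d$ projects injectively onto some $d$ coordinates, an observation used by Odlyzko (1988). It thus contains at most $(2d+1)^3=O(N^{1.8})$ elements of $\mathcal A$, whereas $\rho_0N^{2.99}\ge N^{1.89}$.

On $\mathcal E(\rho_0)$, choosing vectors one at a time therefore gives at least $(\rho_0N^{2.99}/2)^{d+1}$ affinely independent tuples $(a_0,\dots,a_d)$ on which $a_i\cdot W(\gamma)$ is constant. For each, $W(\gamma)$ is orthogonal to the $d$-dimensional span of the vectors $a_i-a_0$. There are at most $(2N^3)^{d+1}$ tuples in all. Lemma 5 and Markov's inequality give
$$\Pr(\mathcal E(\rho_0))\le\Big(\frac{4N^{0.01}}{\rho_0}\Big)^{d+1}\big(10\rho_0N^{-0.04}\big)^d\le4N^{1.11}\big(40N^{-0.03}\big)^d.$$
The sum over the $O(\log N)$ values of $\rho_0$ tends to zero. □

**Proof of Theorem 2.** Put $\Lambda_0=\sum_jh(\min(|g_j|/|g_0|,1))$. Since $\tau\ge|g_0|$, we have $\Lambda(m(C))\le\Lambda_0$ for every $C$. For regular $P$ and $C\le2^{N/2}/N^2$, we have $\frac C2|g|_1<1$. In that case $\tau=|g_0|$ and $\Lambda(m(C))=\Lambda_0$.

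Let $u$ be the distribution function of $|\xi|$. Lemma 2(b) and the law of large numbers give, in probability,
$$\Lambda_0/N-\Psi(|G_0|)\to0,\qquad V-u(|G_0|)\to0.$$
Recall that $\log M=(N+1)\log2$, and fix a small $\delta>0$. For a suitable $\epsilon>0$, the following hold outside an event of probability $o(1)$.

- If $|G_0|\ge\theta_*+\delta$, then $V>u_*$ and $\Lambda_0\le(\frac12-\epsilon)\log M$. Theorem 1(b) gives $\omega(C)=\hat w(C)$ for every $C$. By (4), at least $VN$ weights vanish.
- If $|G_0|\le\theta_*-\delta$, then $V<u_*$ and $\Lambda_0\ge(\frac12+\epsilon)\log M$. Theorem 1(c) and Lemma 6 show that no weight vanishes for $C\le2^{N/2}/N^2$.

The remaining values of $G_0$ have probability $O(\delta)$. Since $\delta$ is arbitrary, (a) and (b) follow. Part (c) follows from Corollary 1(a). The two final assertions follow from (a), (b) and $\Pr(V\le u_*)\to u_*$. □

**Proof of Proposition 1.** Fix $j$ and let $X'$ consist of the other features. Parametrize strictly positive distributions by the law $P'$ of $(X',Y)$ and the numbers $\eta(x',y)=E[X_j\mid x',y]\in(-1,1)$. This change of parameters is a diffeomorphism, so it preserves null sets.

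If $\omega_j=0$, the other coefficients $(w',b)$ form the unique minimizer of (1) for $P'$. The objective is differentiable for $p>1$, and its derivative in $w_j$ must vanish:
$$\sum_{x',y}P'(x',y)\,[1-y(w'\cdot x'+b)]_+^{p-1}\,y\,\eta(x',y)=0.$$
The coefficients of $\eta$ depend only on $P'$. For each $x'$, at least one of the two labels gives a non-zero coefficient. So for each $P'$ the equation confines $\eta$ to a hyperplane. Fubini's theorem and a union over $j$ complete the proof. □
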